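\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\begin{document}

\title{Learning the Optimal Matching at Single-User Speed in Multi-User MABs with User Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long $K$ uncoordinated users with user dependent rewards need to settle on an optimal assignment to $M$ channels. The users know a lower bound $g$ on the gap between the best and second best system rewards. If the optimal matching is unique, or there are polynomially many, we give a decentralized policy that settles in $\tilde O(M/g^2+KM)$ slots. The first term is the time that a single user needs to find its own best channel, and a central controller cannot improve it. With arbitrarily many optimal matchings, $\tilde O(KM/g^2)$ slots suffice. We also show that a policy that does not know the gap needs $\tilde\Omega(K^2/g^2)$ slots.
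\end{abstract}

\section{Introduction}

Radios that share spectrum without a coordinator have to learn an assignment of channels while they are already transmitting. A channel that is good for one user may be poor for another, so the best assignment is a maximum weight matching with unknown weights. A basic question for a large network is how the time needed to find this matching grows with the number of users.

We study this question in the multi-user multi-armed bandit (MAB) model of Magesh and Veeravalli \cite{mv}. There are $K$ users and $M>K$ channels, and the users know a lower bound $g$ on the gap between the two best system rewards. The policy in \cite{mv} estimates every mean reward to within $\Delta=g/(2M)$ and exchanges the estimates through forced collisions, a device introduced in \cite{sic}. It explores for order $M^3/g^2$ slots in each epoch. A lone user finds its best channel in order $M/g^2$ slots \cite{emm}.

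User dependent rewards are also considered in \cite{knj}, \cite{got}, \cite{bkmp} and \cite{beacon}. The last two works dispense with knowledge of the gap. The algorithm in \cite{beacon} has regret $\tilde O(K^2M\log T/g)$ over a horizon $T$, which allows for $\tilde O(K^2M\log T/g^2)$ plays of suboptimal matchings. With a central controller and independent rewards, the analysis in \cite{dp} replaces $K^2$ by $K$ in the leading term. Identifying the best matching is a case of combinatorial pure exploration \cite{clklc,cglqw,ck,kjkj}. The bounds in that literature pay for the number of candidates through a width, a log-cardinality or a Gaussian width. The work in \cite{cglqw} shows that such a price is unavoidable for general set families.

There is a good reason to expect a price here too. Two matchings can differ in all $K$ users, and exponentially many matchings can lie exactly $g$ below the optimum. The empirically best matching is then unreliable until the means are known to within about $g/K$.

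We show that this price can be avoided when the gap is known. Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2M/g)$.
\begin{itemize}
\item With one optimal matching, or polynomially many, the users can settle in $\tilde O(M/g^2+KM)$ slots (Theorem~\ref{thm:main}). The term $KM$ is the cost of signalling. The term $M/g^2$ is necessary even with a central controller (Theorem~\ref{thm:low}).
\item With any number of optimal matchings, $\tilde O(KM/g^2)$ slots suffice. This uses the round robin exploration of \cite{mv}, with $\tilde O(K/g^2)$ samples of each channel in place of $2M^2/g^2$.
\item A policy that is reliable without knowing the gap needs $\tilde\Omega(K^2/g^2)$ slots (Theorem~\ref{thm:blind}). When $K$ and $M$ are comparable and $g\le K^{-1/2}$, the assumption made in \cite{mv} therefore saves a factor of $\tilde\Omega(K)$ at constant confidence.
\end{itemize}

The main new step is Lemma~\ref{lem:entropy}. Under a gap, the entropy of the optimal matching is at most a polylogarithmic multiple of the loss of posterior sampling, taken conditionally along a recursive partition and measured in units of $g$. Suitable exploration then makes the entropy decay geometrically.

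We combine this step with several known ideas. The comparison of loss with information is from \cite{rvr}, and the passage from priors to the worst case follows \cite{bdkp}. We use the feedback set theorems of \cite{seymour,enss}, whose connection with forcing sets of matchings appears in \cite{pk}. Weighting an edge by its span in an approximate topological order is an idea used for maximum flow in \cite{bbst}. Theorem~\ref{thm:blind} uses the moment matching method of \cite{lns,cl}.

\section{System Model}

There are $K$ users and $M>K$ channels. If user $j$ is alone on channel $m$, it receives a reward in $[0,1]$ with mean $\mu_j(m)$. Rewards are independent across users and slots. Colliding users receive zero. A user sees only its own reward and whether it has collided. (In \cite{mv} the latter is read from a zero reward.) The users start together and have no IDs. They know $M$ but not $K$.

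We call $e=(j,m)$ a \emph{pair} and write $\mu_e=\mu_j(m)$. A \emph{matching} $\ba=[a_1,\dots,a_K]$ assigns distinct channels to the users, and is identified with its set of pairs. Its system reward is $J_\mu(\ba)=\sum_{e\in\ba}\mu_e$. Let $J_1>J_2$ be the two largest values of $J_\mu$, with $J_2=-\infty$ if all matchings are optimal. The \emph{gap} is $J_1-J_2$, and the \emph{loss} of $\ba$ is $J_1-J_\mu(\ba)$.

For $g\in(0,1]$ and an integer $1\le q\le K+1$, let $\cI(g,q)$ be the set of instances $\mu$ such that
\begin{enumerate}
\item the gap is at least $g$, and
\item some set of at most $q-1$ pairs is contained in exactly one optimal matching.
\end{enumerate}
Thus $q=1$ means a unique optimum, and $q=K+1$ places no restriction on ties. If there are $Q$ optimal matchings, the second condition holds whenever $q\ge1+\lfloor\log_2Q\rfloor$. To see this, repeatedly take a user on which the remaining optimal matchings disagree, and keep those that give it the least frequent of its channels. The users know $g$ and $q$.

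A policy \emph{settles} at time $\tau$ if all users stop learning at $\tau$ and play a fixed matching from then on. We also consider the number $U(T)$ of slots up to $T$ in which the users do not play an optimal matching. The regret is at most $K\,\E[U(T)]$.

Throughout, $L=\log_2(2M)$, entropies are in nats, and the constants in $O(\cdot)$ are absolute.

\section{Algorithm}

The policy has a fixing phase, an exploration phase, a matching phase and an exploitation phase. Each user replaces a reward $X$ by a Bernoulli($X$) bit, which has the same mean.

The fixing phase is a version of musical chairs \cite{mc,mv}. For $\lceil M\ln(2M)\rceil$ slots, each user without a seat picks a uniform channel in $[M-1]$ and takes it as its seat if there is no collision. Seated users stay on their seats. In the next $M-1$ slots, unseated users occupy channel $M$, and the user with seat $m$ visits channel $M$ in the $m$th slot. All users thus learn whether anyone is unseated, and if so they repeat these steps.

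Next, in slot $s=1,\dots,M$, the user with seat $m$ plays $\min(m,m')$, where $m'\in[M]$ and $m+m'\equiv s \pmod M$. It collides exactly when $m'$ is the seat of another user. Everyone now knows $K$ and all the seats, and the users are numbered in order of their seats.

To send a bit, a user plays the receiver's seat for a one and its own seat for a zero, while the receiver stays seated. Disjoint couples can do this in parallel. In round $s=1,\dots,K$ we couple the users whose numbers sum to $s$ modulo $K$. In this way every user sends $b$ bits to every other user in $2Kb$ slots. We call this an \emph{exchange}.

Exploration is organized in \emph{batches}. A batch prescribes a number $n_e$ of samples for each pair, and returns the number of ones seen on each pair. By K\H{o}nig's edge colouring theorem, it can be played without collisions in as many slots as the largest row or column sum of $(n_e)$. Users that are not needed in a slot take unused channels. A \emph{plan} is a deterministic rule that chooses each batch from the results of the earlier ones and finally outputs a matching. The policy rests on the following result, which is proved in Section~\ref{sec:plans}.

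\begin{proposition}\label{prop}
There is a list of $O(KM\log(2M/g))$ plans, depending only on $K,M,g,q$, with the following properties. Each plan uses at most $L+1$ batches and
\[
O\!\left(\min\{q^2,K\}\,ML^8/g^2\right)
\]
slots. On every instance in $\cI(g,q)$, a uniformly chosen plan outputs an optimal matching with probability at least $0.96$.
\end{proposition}

In a \emph{trial}, user 1 draws a plan from the list and announces its index. The users execute the plan with an exchange after each batch, so they all obtain the same candidate matching. In a \emph{test}, they play a candidate for $n_0=\lceil200K/g^2\rceil$ slots, exchange their totals, and compute its empirical system reward. Algorithm~\ref{alg} combines trials and tests.

\begin{algorithm}
\SetAlgoLined
\textbf{Initialization}: Let $k\ge3$ be the least odd integer with $(k+2)e^{-0.4k}\le\delta$.\\
\textbf{Fixing phase}: Obtain a seat and learn all the seats.\\
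\textbf{Exploration phase}: Run $k$ trials and test each candidate once. Let $\hat J$ be the median result.\\
\textbf{Matching phase}:\\
\For{$i=1,\dots,k$}{
Run a new trial and test its candidate $k$ times.\\
Leave the loop if the median result is at least $\hat J-g/2$.}
\textbf{Exploitation phase}: Play the last candidate.
\caption{Decentralized policy with error probability $\delta$}\label{alg}
\end{algorithm}

For an unknown horizon, the fixing phase is run once and the other phases are repeated in epochs $\ell=1,2,\dots$. Epoch $\ell$ uses $\delta_\ell=2^{-2^\ell}$ and exploits for $1/\delta_\ell$ slots.

\section{Settling Time Analysis}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and
\[
\Gamma=\min\{q^2,K\}\,\frac{ML^8}{g^2}+KML\log\frac{2M}{g}.
\]
On every instance in $\cI(g,q)$, Algorithm~\ref{alg} settles on an optimal matching with probability at least $1-\delta$, and $\E[\tau]=O(\Gamma\log(2/\delta))$. The version with epochs has $\E[U(T)]=O(\Gamma\log T)$ for all $T\ge2$.
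\end{theorem}

\begin{proof}
We account for the phases in turn. Note that $k=O(\log(2/\delta))$.
\begin{enumerate}
\item Fixing phase: The other users leave at least one channel of $[M-1]$ free, so an unseated user succeeds with probability at least $1/M$ in each slot. Each repetition therefore seats everyone with probability at least $1/2$. The expected duration is $O(ML)$.

\item Exploration phase: After a batch, each user sends $M$ integers of $O(\log(2M/g))$ bits. By Proposition~\ref{prop}, a trial takes $O(\Gamma)$ slots, and so does a test.

By Hoeffding's inequality, a test errs by more than $g/8$ with probability at most $2e^{-n_0g^2/(32K)}<0.01$. Each of the $k$ results is thus within $g/8$ of $J_1$ with probability at least $0.95$, independently. Hence $|\hat J-J_1|\le g/8$ except with probability $e^{-0.4k}$.

\item Matching phase: In the same way, each median is within $g/8$ of the system reward of its candidate except with probability $e^{-0.4k}$. When this median and $\hat J$ are both accurate, the candidate is accepted if and only if it is optimal. The total error probability is at most $(k+1)e^{-0.4k}+0.04^k\le\delta$.

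If $\hat J$ is accurate, each iteration accepts with probability at least $0.96(1-e^{-1.2})>1/2$. The expected number of iterations is at most $2+ke^{-0.4k}\le3$, and each takes $O(k\Gamma)$ slots.

\item Exploitation phase: In the version with epochs, each exploitation phase adds at most $1$ to $\E[U(T)]$. The other phases of epoch $\ell$ add $O(2^\ell\Gamma)$, and this epoch is reached only if $2^\ell\le2\log_2T$. Summing over $\ell$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Exploration Plans}\label{sec:plans}

We now prove Proposition~\ref{prop}. Fix $\epsilon=1/100$.

\subsection{Preliminaries}

It is enough to find a good plan for each prior.

\begin{lemma}\label{lem:minimax}
Suppose that for every prior with finite support in $\cI(g,q)$, some plan with at most $L+1$ batches and $n\ge1$ slots has average error probability at most $2\epsilon$. Then there is a list of $O(KM\log(2Kn/g))$ such plans whose uniform mixture errs with probability at most $4\epsilon$ on every instance in $\cI(g,q)$.
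\end{lemma}

\begin{proof}
Divide $[0,1]^{KM}$ into cubes of side $\eta=\epsilon g/(Kn)$, and choose one representative of $\cI(g,q)$ in each cube that meets it. Within a cube, each system reward varies by less than $g/2$. Two instances of $\cI(g,q)$ in the same cube therefore have the same optimal matchings. The bits that a plan sees under the two instances can be coupled to agree except with probability $Kn\eta\le\epsilon$.

There are finitely many plans. By the minimax theorem, some mixture of them errs with probability at most $2\epsilon$ on each representative. As in \cite{newman}, draw the list independently from this mixture. By Hoeffding's inequality and a union bound, some list of the stated length has error at most $3\epsilon$ on every representative.
\end{proof}

For a fixed prior we may use randomized plans, since some value of the random seed does at least as well as the average.

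Let $\ba$ match a set $R$ of users into a set $C$ of channels. Its \emph{exchange graph} has vertex set $R$ and an arc $i\to j$ for all $i\ne j$. We identify this arc with the pair $(i,a_j)$. \emph{Rotating} a directed cycle gives each user on it the channel of its successor, and produces another matching.

Suppose that $\ba$ is optimal for real weights $\nu$. By linear programming duality, there are numbers $y_j$ and $p_m\ge0$, with $p_m=0$ on unused channels, such that the \emph{reduced costs} $r_{(j,m)}=y_j+p_m-\nu_j(m)$ are nonnegative and vanish on $\ba$. Hence, for every matching $\bb$ of $R$ into $C$,
\begin{equation}\label{eq:dual}
J_\nu(\ba)-J_\nu(\bb)\ \ge\ \sum_{e\in\bb}r_e,
\end{equation}
with equality if $\bb$ uses the same channels as $\ba$. In particular, the $r$-length of a cycle equals the loss of its rotation.

We use the following theorem of Even, Naor, Schieber and Sudan \cite{enss}, which extends that of Seymour \cite{seymour}.

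\begin{fact}\label{fact}
There is a number $1\le\alpha=O(L^2)$ with the following property. Take a directed graph on at most $M$ vertices, some of whose arcs are \emph{special}. Give the arcs costs $c_e\ge0$ and lengths $l_e\ge0$, so that every cycle containing a special arc has length at least $1$. Then some set of arcs of total cost at most $\alpha\sum_ec_el_e$ meets all these cycles. If the costs and lengths are placed on the vertices, the same holds with a set of vertices.
\end{fact}

We also need two elementary inequalities. A random set $X$ among at most $M^2$ pairs can be listed one pair at a time, with a flag that says whether the list continues. Therefore
\begin{equation}\label{eq:code}
H(X)\le1+2L\,\E|X|.
\end{equation}
A \emph{probe} selects pair $e$ with probability $\pi_e$, independently of $\mu$, and observes a Bernoulli($\mu_e$) bit. With the remaining probability it does nothing. If $\mu$ is random and $Z$ is a function of $\mu$, Pinsker's inequality gives
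\begin{equation}\label{eq:info}
I(Z;\text{probe})\ \ge\ 2\sum_e\pi_e\Var\big(\E[\mu_e\mid Z]\big).
\end{equation}

\subsection{Adaptive Exploration}

For each $\mu\in\cI(g,q)$, fix a set $\Phi(\mu)$ of at most $q-1$ pairs that lies in exactly one optimal matching, and call that matching $\ba(\mu)$. Define the weights
\[
\mu^+_e=\mu_e/g+\mathbf 1\{e\in\Phi(\mu)\}.
\]
Under $\mu^+$, the matching $\ba(\mu)$ beats every other matching by at least $1$. A matching with loss $gd$ under $\mu$ has loss at most $d+q-1$ under $\mu^+$.

We first show that matchings with small loss are nearly triangular. Given a matching $\ba$ of $R$ into $C$, a \emph{ranking} numbers the users of $R$ from $1$ to $|R|$ and gives channel $a_j$ the rank of user $j$. The other channels have no rank. A pair is \emph{exceptional} if its channel has no rank, or has a lower rank than its user. A pair \emph{crosses} $t$ if its user has rank at most $t$ and its channel has rank above $t$.

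\begin{lemma}\label{lem:rank}
Suppose that under weights $\nu$, the matching $\ba$ beats every other matching of $R$ into $C$ by at least $1$. Let $\bB$ be a random matching of $R$ into $C$ with expected loss $d$. There is a ranking for which the number $z$ of exceptional pairs of $\bB$ satisfies $\E z\le2\alpha d$. For every $t$, at most $z$ pairs of $\bB$ cross $t$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact} to the exchange graph of $\ba$, with all arcs special, lengths $r_e$ and costs $\Pr(e\in\bB)$. By \eqref{eq:dual}, we can make the graph acyclic by deleting arcs of total cost at most $\alpha d$. Rank the users in a topological order of the remaining graph. Every pair whose channel has a lower rank than its user is then a deleted arc.

Each channel of $\bB$ without a rank is the end of its own alternating path in $\ba\triangle\bB$. Switching $\ba$ along one component of $\ba\triangle\bB$ loses at least $1$, and the losses of the components add up. The expected number of such channels is therefore at most $d$. This gives $\E z\le(\alpha+1)d\le 2\alpha d$.

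Finally, at least $|R|-t-z$ of the users ranked above $t$ take channels ranked above $t$. At most $z$ of these channels remain for the other users.
\end{proof}

A \emph{design} is a $K\times M$ matrix $w$ with entries at least $1/(2M)$ and with all row and column sums at most $1$. For $x\ge0$, let
\[
V(x)=\min_{\text{designs }w}\ \sum_e x_e/w_e .
\]
This function is concave. Put $\kappa=8\alpha LM$ and $\beta=16\alpha L^2$.

\begin{lemma}\label{lem:design}
Let $\mu\in\cI(g,q)$ be fixed, and let $\bB$ be a random matching with expected loss $gd$. If $x_e=\Pr(e\in\bB)$, then $V(x)\le\kappa(d+q)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rank} to $\mu^+$, so that $\E z\le2\alpha(d+q-1)$. For a pair that is not exceptional, let $s_e\ge0$ be the rank of its channel minus the rank of its user, and set
\[
w_e=\frac1{2M}+\frac1{2L(1+s_e)}.
\]
Set $w_e=1/(2M)$ on exceptional pairs. This is a design because $\sum_{i\le K}1/i\le L$.

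A pair that is not exceptional crosses $s_e$ values of $t$. The numbers $s_e$ of the pairs in $\bB$ thus sum to at most $Kz$, and
\[
\sum_{e\in\bB}\frac1{w_e}\le2Mz+2LK(1+z)\le4LM(1+z).
\]
Take expectations and use $1+\E z\le2\alpha(d+q)$.
\end{proof}

The next lemma is the key step. It bounds the loss, the value of the best design and the entropy by a single quantity $u$.

\begin{lemma}\label{lem:entropy}
Let $\mu$ be random with finite support in $\cI(g,q)$, and let $\bA=\ba(\mu)$. Put $x_e=\Pr(e\in\bA)$, $v_e=\Var(\E[\mu_e\mid\bA])$ and
\[
u=\frac1g\sum_e\sqrt{x_ev_e}.
\]
Then an independent copy of $\bA$ has expected loss at most $gu$, and
\[
V(x)\le\kappa(u+q),\qquad H(\bA)\le\beta(u+q).
\]
\end{lemma}

\begin{proof}
Let $Z$ be any function of $\bA$. Let $\mu'$ be a conditionally independent copy of $\mu$ given $Z$, and let $\bA'=\ba(\mu')$. The variable $Y_e=\mathbf 1\{e\in\bA\}-\Pr(e\in\bA\mid Z)$ is a function of $\bA$, with mean zero and second moment at most $x_e$. By the Cauchy--Schwarz inequality,
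\begin{equation}\label{eq:loss}
\begin{split}
\E[J_\mu(\bA)-J_\mu(\bA')]&=\sum_e\E[\mu_eY_e]\\
&=\sum_e\E\big[(\E[\mu_e\mid\bA]-\E\mu_e)Y_e\big]\le gu.
\end{split}
\end{equation}
A constant $Z$ gives the first claim. It follows that under some fixed value of $\mu$, a matching distributed as $\bA$ has expected loss at most $gu$. Lemma~\ref{lem:design} then bounds $V(x)$.

To bound the entropy, we reveal pairs of $\bA$ in rounds. The record $Z$ of what has been revealed is a function of $\bA$. It determines a family of \emph{blocks} $(R,C)$ with three properties:
\begin{itemize}
\item the sets $R$ partition the users that are in no revealed pair;
\item the sets $C$ are disjoint and contain no channel of a revealed pair;
\item $\bA$ matches each $R$ into its $C$.
\end{itemize}
At the start there is one block, $([K],[M])$.

Fix a value of $Z$ and a block $(R,C)$, and let $\mu'$ and $\bA'$ be as above. Replacing $\bA'$ on $R$ by any other matching of $R$ into $C$ gives a matching of all the users. Hence $\bA'|_R$ beats every other matching of $R$ into $C$ by at least $1$ under $\nu=(\mu')^+$. Let
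\[
d_R=\E\big[J_\nu(\bA'|_R)-J_\nu(\bA|_R)\mid Z\big].
\]
Choose a value of $\mu'$ under which the conditional expected loss of $\bA|_R$ is at most $d_R$. Apply Lemma~\ref{lem:rank} to this value and to the conditional law of $\bA|_R$. The resulting ranking depends only on $Z$ and the block.

Let $t=\lceil|R|/2\rceil$. Reveal the pairs of $\bA|_R$ that are exceptional or cross $t$. Their conditional expected number is at most $4\alpha d_R$. Every remaining user has a ranked channel on its own side of $t$. We may therefore replace the block by two blocks. One holds the unrevealed users and channels of rank at most $t$, and the other holds those of rank above $t$. Blocks without users are dropped.

A round does this in every block. Since $\bA$ and $\bA'$ agree on the pairs revealed earlier,
\[
\sum_Rd_R=\E\big[J_\nu(\bA')-J_\nu(\bA)\mid Z\big].
\]
By symmetry and \eqref{eq:loss}, the mean of this quantity is at most $u+q-1$. By \eqref{eq:code}, the set revealed in the round has entropy at most
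\[
1+8\alpha L(u+q-1)\le8\alpha L(u+q).
\]
After $\lceil\log_2K\rceil$ rounds, every block has one user. After one more, every block has one user and one channel, and $\bA$ is determined. There are at most $2L$ rounds in all.
\end{proof}

Now fix a prior. Let $x_t$, $v_t$ and $u_t$ be the quantities of Lemma~\ref{lem:entropy} for the posterior given $\cF_t$, the history after $t$ probes of the current batch. At the start of a batch we choose a design $w$ that attains $V(x_0)$. The batch consists of $KN$ independent probes with $\pi_e=w_e/K$. They can all be drawn in advance, and the posterior at the end depends only on the counts that the batch returns.

\begin{lemma}\label{lem:batch}
Suppose that $\E V(x_0)\le\bar V$. If $b>0$ and $N$ is an even integer with $N\ge\beta\bar V(b+q)/(gb)^2$, then $\E u_t\le b$ for some $t<KN$.
\end{lemma}

\begin{proof}
Let $h_t=H(\bA\mid\cF_t)$. By \eqref{eq:info},
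\[
h_t-h_{t+1}\ge\frac2K\,\E\sum_ew_ev_{t,e}.
\]
Since $x_t$ is a martingale and $w$ is fixed at the start of the batch, $\E\sum_ex_{t,e}/w_e\le\bar V$. The Cauchy--Schwarz inequality gives $g^2(\E u_t)^2\le\bar V\,\E\sum_ew_ev_{t,e}$. Thus
\begin{equation}\label{eq:decay}
h_t-h_{t+1}\ge\lambda(\E u_t)^2,\qquad\lambda=\frac{2g^2}{K\bar V}.
\end{equation}

Put $n=KN/2$ and $\beta'=\beta(b+q)/b$, so that $\lambda n\ge\beta'/b$. Suppose that $\E u_t>b$ for all $t<2n$. For these $t$ we have $h_t>0$ by \eqref{eq:decay}, and $h_t\le\beta'\E u_t$ by Lemma~\ref{lem:entropy}. For $t<n$, it follows from \eqref{eq:decay} that
\[
\frac1{h_{t+1}}-\frac1{h_t}\ge\frac{\lambda}{\beta'^2}.
\]
Hence $h_n\le\beta'^2/(\lambda n)\le\beta'b$. Applying \eqref{eq:decay} to the next $n$ probes gives $h_{2n}<\beta'b-\lambda nb^2\le0$, which is impossible.
\end{proof}

We can now describe the plan for this prior. Let $s=\lceil\log_2K\rceil$. The first $s$ batches are indexed by $b=2^sq,2^{s-1}q,\dots,2q$, and each uses the least even $N\ge8\beta\kappa/g^2$.

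We claim that batch $b$ starts with $\E V(x_0)\le4\kappa b$. This holds at the outset, because the uniform design gives $V\le KM$. If it holds for $b$, then Lemmas~\ref{lem:batch} and~\ref{lem:entropy} give a time $t$ with
\[
\E V(x_t)\le\kappa(b+q)\le4\kappa(b/2).
\]
As $V$ is concave and $x_t$ is a martingale, the same bound holds at the end of the batch. This proves the claim, and after $s$ batches we have $\E V\le4\kappa q$.

The last batch uses the least even $N\ge8\beta\kappa q^2/(\epsilon g)^2$. Lemma~\ref{lem:batch} with $b=\epsilon$ gives a time at which $\E u_t\le\epsilon$. A posterior sample of $\bA$ drawn at that time has expected loss at most $\epsilon g$, so it is optimal with probability at least $1-\epsilon$. The plan outputs the matching with the highest final posterior probability of being optimal, which does at least as well.

In a batch, the number of probes that involve a given user or channel is binomial with mean at most $N$. We abandon the plan if any such number exceeds $2N$. Since $N\ge1000M$ in every batch, Chernoff's bound shows that this has probability at most $2M(L+1)e^{-1000M/3}\le\epsilon$. The plan therefore errs with probability at most $2\epsilon$, and the number of slots it uses is
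\[
O\big(\beta\kappa(L+q^2)/g^2\big)=O(q^2ML^8/g^2).
\]
By Lemma~\ref{lem:minimax}, this proves Proposition~\ref{prop} when $q^2\le K$.

\subsection{Arbitrarily Many Optimal Matchings}

For $q^2>K$ we use a single round robin batch. Add $M-K$ fictitious users whose means are known to be zero, so that all matchings become perfect. The gap does not change.

Let $F(\mu)$ be the set of pairs that belong to some optimal matching. By \eqref{eq:dual}, reduced costs vanish on $F(\mu)$. Hence a matching is optimal if and only if it is contained in $F(\mu)$. We show that one optimal matching has a short description, and that it determines $F(\mu)$ with the help of a few samples.

\begin{lemma}\label{lem:cover}
Let $\nu$ be a fixed instance and $\mu$ a random instance with finite support, both with gap at least $g$. Put $\xi_j=\max_m|\mu_j(m)-\nu_j(m)|/g$ and $B=\sum_j\xi_j$. One can choose an optimal matching of $\mu$, as a function of $\mu$, whose entropy is at most $\beta_1(1+\E B^2)$. Here $\beta_1=O(L^3)$, and we take $\beta_1\ge L$.
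\end{lemma}

\begin{proof}
Rescale so that $g=1$. Let $\ba$ be optimal for $\nu$, with reduced costs $r$, and let $\bb=\bb(\mu)$ be optimal for $\mu$. The loss of $\bb$ under $\nu$ is at most $2B$, so $\sum_{e\in\bb}r_e\le2B$.

Apply Fact~\ref{fact} to the exchange graph of $\ba$. The special arcs are those outside $F(\nu)$, the lengths are $r_e$, and the costs are $\E[(1+B)\mathbf 1\{e\in\bb\}]$. We obtain a set $X$ of arcs such that $z=|\bb\cap X|$ satisfies
\begin{equation}\label{eq:z}
\E[(1+B)z]\le2\alpha\,\E[B(1+B)].
\end{equation}
Delete $X$, and list the strongly connected components, which we call \emph{clusters}, in topological order. Put channel $a_j$ in the cluster of user $j$. Each pair outside $X$ either leads to a later cluster, or stays in its cluster and lies in $F(\nu)$.

Let $S_i$ be the sum of $\xi_j$ over the first $i$ clusters. Mark cluster $i$ if $\lfloor4S_i\rfloor>\lfloor4S_{i-1}\rfloor$. At most $4B$ clusters are marked. Divide the list into intervals, each of which is one marked cluster or a maximal run of unmarked clusters. On an unmarked interval, $\sum\xi_j<1/4$.

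There are at most $8B$ boundaries between intervals. Equally many pairs of $\bb$ pass a boundary in each direction, and those that go backward lie in $X$. Reveal the marks, the pairs of $\bb\cap X$, and all pairs of $\bb$ that pass a boundary. At most $z(1+8B)$ pairs are revealed.

Consider a marked cluster. The unrevealed part of $\bb$ in it lies in $F(\nu)$. In the exchange graph of this part, keep only the arcs in $F(\nu)$, and call those outside $F(\mu)$ special. Rotating a cycle with a special arc loses at least $1$ under $\mu$ and nothing under $\nu$. Thus $\sum2\xi_j\ge1$ over the users of the cycle. By Fact~\ref{fact} with unit vertex costs, a set of at most $2\alpha\sum\xi_j$ users meets all such cycles, where the sum is over the cluster. Reveal the pairs of $\bb$ at these users too.

Now complete the revealed pairs to a matching, interval by interval, by a fixed rule. On an unmarked interval, take a best completion under $\nu$. Substituting it into $\bb$ loses less than $1/2$ under $\mu$, and hence loses nothing. On a marked cluster, take any completion inside $F(\nu)$. It differs from $\bb$ by cycles without special arcs, so it also loses nothing. The completed matching is therefore optimal for $\mu$.

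This matching is a function of the marks and the revealed pairs. By \eqref{eq:code} and \eqref{eq:z}, its entropy is at most
\[
2+2L\,\E[4B+z(1+8B)+2\alpha B]=O(\alpha L)(1+\E B^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:face}
Let $\mu$ have gap at least $g$. Given an optimal matching $\bb$ and $N_0=O(KL^2/g^2)$ fresh samples of every pair of a real user, one can compute $F(\mu)$ with error probability at most $M^{-2}$.
\end{lemma}

\begin{proof}
Give the arc $i\to j$ of the exchange graph of $\bb$ the cost $\mu_i(b_i)-\mu_i(b_j)$. Every closed walk costs either $0$ or at least $g$. Call a walk \emph{tight} if it extends to a closed walk of cost $0$. Subwalks, concatenations and loop erasures of tight walks are tight. If there is a tight walk from $i$ to $j$, then every walk from $i$ to $j$ is either tight with the same cost, or costs at least $g$ more.

Let $P_0(i,j)$ be the arc $i\to j$, or the empty path if $i=j$. To form $P_{s+1}(i,j)$, consider the loop erasure of $P_s(i,y)P_s(y,j)$ for each of the $M$ vertices $y$. Keep the one with the least estimated cost, using a new group of $n_1$ samples per pair at each level $s$. If all estimates are accurate to within $g/3$, induction shows that $P_s(i,j)$ is tight whenever some tight walk from $i$ to $j$ has at most $2^s$ arcs.

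Take $s=\lceil\log_2M\rceil$. For $i\neq j$, the pair $(i,b_j)$ lies in $F(\mu)$ exactly when the arc $i\to j$ is on a cycle of cost $0$. This holds exactly when the cycle formed by $i\to j$ and $P_s(j,i)$ has cost $0$. One more group of samples decides this for all $i$ and $j$.

There are $O(LM^3)$ estimates. Each involves at most $2K$ distinct unknown means, so it errs by more than $g/3$ with probability at most $2e^{-n_1g^2/(9K)}$. It suffices to take $n_1=O(KL/g^2)$.
\end{proof}

Fix a prior and write $F=F(\mu)$. Let $N=\lceil20\beta_1K/(\epsilon g^2)\rceil$. For the analysis, we read the samples in stages. A stage consists of $KMN$ probes, uniform over the pairs of real users, followed by $N_0$ samples of each such pair. Let $h$ and $h'$ be the conditional entropies of $F$ at the start and at the end of a stage.

Let $\cF_t$ be the history after $t$ probes of the stage, and put
\[
\bar\mu=\E[\mu\mid F,\cF_t],\qquad \sigma_t=\sum_e\Var(\bar\mu_e\mid\cF_t).
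\]
The instances with a given $F$ and with gap at least $g$ form a convex set. Hence $\bar\mu$ has gap at least $g$, and $F(\bar\mu)=F$.

By \eqref{eq:info}, there is a time $t$ in the stage with $\E\sigma_t\le h/(2N)$. Given $\cF_t$, some possible value $\nu$ of $\bar\mu$ satisfies $\E[\|\bar\mu-\nu\|_2^2\mid\cF_t]\le2\sigma_t$, since this is the average over an independent copy. Define $B$ from $\bar\mu$ and $\nu$ as in Lemma~\ref{lem:cover}. Only $K$ users contribute to it, so
\begin{equation}\label{eq:B}
\E B^2\le\frac{2K\,\E\sigma_t}{g^2}\le\frac{Kh}{Ng^2}.
\end{equation}

Apply Lemma~\ref{lem:cover} conditionally on $\cF_t$. It gives an optimal matching that is a function of $(F,\cF_t)$, with conditional entropy at most $\beta_1(1+\E B^2)$. The $N_0$ samples at the end of the stage are fresh for this matching. By Lemma~\ref{lem:face} and Fano's inequality, $F$ has entropy at most $2$ given the matching and these samples. Therefore
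\[
h'\le\beta_1(1+\E B^2)+2\le2\beta_1+h/2.
\]

Initially $h\le M^2$, so $h\le5\beta_1$ after $\lceil2L\rceil$ stages. In the next stage, \eqref{eq:B} gives $\E B^2\le\epsilon/4$. Thus $B<1/2$ with probability at least $1-\epsilon$. In that event an optimal matching of $\nu$ loses less than $g$ under $\bar\mu$, and so it is optimal for $\mu$. Since $\nu$ depends only on the observations, the plan can output this matching.

By Chernoff's bound and $N\ge2000L$, no pair is probed more than $2N$ times in any stage, except with probability $\epsilon$. All the stages can therefore be simulated from one batch with
\[
O(L(N+N_0))=O(KL^4/g^2)
\]
samples per pair, by putting the bits of each pair in random order. This batch takes $O(KML^4/g^2)$ slots, and the error probability is at most $2\epsilon$. Lemma~\ref{lem:minimax} completes the proof of Proposition~\ref{prop}.\hfill$\square$

\section{Lower Bounds}

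Both results in this section use Bernoulli rewards and hold even for a central controller. The first shows that the settling time in Theorem~\ref{thm:main} is optimal up to logarithmic factors when $q$ is polylogarithmic and $g\le K^{-1/2}$.

\begin{theorem}\label{thm:low}
Let $g,\delta\le1/4$. Suppose that a policy settles on the optimal matching with probability at least $1-\delta$ on every instance in $\cI(g,1)$. Then on one of these instances,
\[
\E[\tau]\ge\frac{M-1}{44g^2}\ln\frac1{2.4\delta}.
\]
\end{theorem}

\begin{proof}
Let $\mu_j(j)=1/4+g$, and let all other means be $1/4$. For $m\ne j$, form an alternative by raising $\mu_j(m)$ to $1/4+2g$, and doing the same to $\mu_m(j)$ if $m\le K$. In each of these instances the users have distinct best channels, and each user prefers its best channel by at least $g$. All of them thus lie in $\cI(g,1)$, and each alternative has a different optimum from $\mu$.

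We may assume that $\E[\tau]<\infty$ under $\mu$. Let $n_{jm}$ be the expected number of samples of $(j,m)$ before $\tau$ under $\mu$, with $n_{mj}=0$ if $m>K$. The divergence from Bernoulli($1/4$) to Bernoulli($1/4+2g$) is at most $22g^2$. The change of measure inequality \cite[Lemma~1]{kcg} gives
\[
22g^2(n_{jm}+n_{mj})\ge\ln\frac1{2.4\delta}.
\]
Sum over the $K(M-1)$ choices of $(j,m)$, and use $\sum n_{jm}\le K\E[\tau]$.
\end{proof}

The second result applies to every policy that settles reliably without knowing the gap. It also applies to every policy whose regret is sublinear on all instances.

\begin{theorem}\label{thm:blind}
There are absolute constants $c_0,K_0>0$ such that the following holds for $K\ge K_0$ and $g\le1/\ln^2K$. Suppose that on every instance with a unique optimum, a policy has probability at most $1/4$ of eventually playing one suboptimal matching forever. Then on some instance in $\cI(g,1)$, with probability at least $1/2$, it spends more than $c_0K^2/(g\ln K)^2$ slots outside the optimal matching.
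\end{theorem}

\begin{proof}
Let $n=\lfloor K/2\rfloor$, $k=\lceil\log_2n\rceil$ and $a=32\sqrt k\,g/n$. Let $X$ be Binomial$(2k,1/2)$, and put $\theta=a(X-k-1/4)$. Let $P_0$ and $P_1$ be the laws of $\theta$ given that $X-k$ is even and odd, respectively.

For any function $\varphi$, the sum $\sum_j(-1)^j\binom{2k}j\varphi(j)$ equals
\[
\sum_i(-1)^i\binom{2k-2}i\big[\varphi(i)-2\varphi(i+1)+\varphi(i+2)\big].
\]
It vanishes for polynomials of degree below $2k$, so $P_0$ and $P_1$ have the same first $2k-1$ moments. For $\varphi(j)=(j-k-1/4)_+$, the bracket is $3/4$ at $i=k-1$, is $1/4$ at $i=k$, and is zero elsewhere. Hence
\[
\E_1\theta_+-\E_0\theta_+\ge a\,4^{-k}\binom{2k-2}{k-1}\ge\frac a{8\sqrt k}=\frac{4g}n.
\]
Let $c>0$ be the midpoint of these two means, and let $\rho=3ak$. Then $c\le\rho$ and $|\theta-c|\le\rho$. Also, $n\rho=96k^{3/2}g\le1/4$ for large $K$.

Give each user its own channel, with mean $1/2$, and call this the \emph{default} matching. Arrange $2n$ of the users, with their channels, in a ring of $n$ layers of two. On both channels of layer $t+1$, the first user of layer $t$ has mean $1/2-c+\theta_t$, and the second has mean $1/2-c$. All other means are zero. Under prior $i\in\{0,1\}$, the $\theta_t$ are independent with law $P_i$.

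A matching with a pair of mean zero is worse than the default by at least $1/2-n\rho\ge1/4$. In any other matching, the same number $f\in\{0,1,2\}$ of users moves out of every layer, because a layer can receive only as many users as leave it. For $f=1$, the largest gain over the default is
\[
G=\sum_t(\theta_t)_+-nc.
\]
Exactly one matching attains it, since no $\theta_t$ is zero. For $f=2$, the gain is $\sum_t\theta_t-2nc<G$.

The mean of $G$ is at most $-2g$ under prior $0$ and at least $2g$ under prior $1$. Its variance is at most $na^2k^2=1024k^3g^2/n$. We apply Chebyshev's inequality as $K\to\infty$. With probability $1-o(1)$, prior $0$ gives an instance in $\cI(g,1)$ whose optimum is the default. With probability $1-o(1)$, prior $1$ gives a unique optimum other than the default.

Let $N=\lfloor k/(8e\rho^2)\rfloor$, which is of order $K^2/(g\ln K)^2$. Consider $N$ bits with mean $1/2-c+\theta_t$, written as signs $y_s$. Under prior $i$, their density with respect to the uniform law is $\E_i\prod_s(1+2(\theta-c)y_s)$. Expand the product. The terms of degree below $2k$ agree under the two priors. By Parseval's identity, the squared total variation distance is at most
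\[
\sum_{j\ge2k}\binom Nj(2\rho)^{2j}\le\sum_{j\ge2k}\Big(\frac{4eN\rho^2}j\Big)^j\le\sum_{j\ge2k}4^{-j}.
\]
The distance for all $n$ layers together is therefore at most $2n4^{-k}\le2/n$.

Let $E$ be the event that the policy departs from the default in at most $N$ slots over all time. The parameter $\theta_t$ is sampled only in such slots, and at most once in each. Thus $E$ is determined by the first $N$ of these bits in each layer, and by randomness that does not depend on the prior.

By hypothesis, $\Pr(E)\le1/4+o(1)$ under prior $1$. The same bound then holds under prior $0$. For large $K$, some instance in $\cI(g,1)$ whose optimum is the default has $\Pr(E)\le1/2$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors and an additive signalling cost, how long uncoordinated users need to find an optimal matching when the gap is known and there are at most polynomially many optima. The answer, $M/g^2$ slots, does not depend on the number of users, and it is out of reach in a crowded network if the gap is unknown.

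Two questions remain open. Our plans are obtained from the minimax theorem, and we do not know whether the same settling time is possible with polynomial computation. When there are very many optimal matchings, our bounds place the settling time only between $M/g^2$ and $KM/g^2$, up to logarithmic factors.

\end{document}
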